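# The complexity of deciding Lipschitz continuity of the value function under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether the value function of a parametric program over a box is Lipschitz near a given parameter. The problem is $\Pi_2^p$-complete for piecewise affine data and $\forall\exists\mathbb R$-complete for polynomial data. Both lower bounds hold with two parameters, a unique solution, a local error bound and a value function that is calm at the point. The usual sufficient condition, an error bound together with a multiplier test, lies on the first level of the corresponding hierarchy. Unless that hierarchy collapses, no condition on the first level is necessary and sufficient. Even when the sufficient condition holds, it is equally hard to approximate the largest norm of a limiting subgradient of the value function within any prescribed factor.

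*Keywords:* Sensitivity analysis; Value function; Convexificator; Error bound; Computational complexity

## 1. Introduction

We consider the parametric optimization problem

$$\begin{array}{ll}\min & f(x,y)\\ \text{s.t.} & g_j(x,y)\le 0,\ j\in J,\\ & h_i(x,y)=0,\ i\in I,\\ & x\in X,\end{array}\tag{1}$$

where $I,J$ are finite, $X\subset\mathbb R^n$ is a compact box and $y\in\mathbb R^m$. Its feasible set is denoted by $F(y)$ and its optimal value by $V(y)$, with $V(y)=+\infty$ if $F(y)=\emptyset$.

Alavi Hejazi and Nobakhtian [1] estimated subdifferentials of $V$ by means of convexificators [9], with a local error bound in place of the Mangasarian–Fromovitz constraint qualification. They also obtained verifiable sufficient conditions for $V$ to be locally Lipschitz. We ask whether such conditions can be sharpened until they become necessary, while remaining verifiable. We ask the same about making the estimate of the limiting subdifferential nearly exact.

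Several neighbouring problems are known to be hard. Bürgisser and Cucker [4] proved first-level hardness of continuity and Lipschitz continuity for functions computed by algebraic circuits. Tian and So [21] studied stationarity tests for piecewise affine functions. Li, Liu and You [12] proved APX-hardness of computing the Lipschitz constant of the solution map of a convex parametric quadratic program. In these works the function can be evaluated efficiently. Second-level hardness is familiar in robust optimization [13] and for semialgebraic sets [4,16], where it usually comes from a universally quantified vector of unbounded dimension. To our knowledge, the complexity of local Lipschitz continuity of a value function has not been determined.

We show that this problem is $\Pi_2^p$-complete for piecewise affine data and $\forall\exists\mathbb R$-complete for polynomial data. The hard instances satisfy the error bound and have a known unique solution. They have two parameters, whereas with one parameter and a known optimal value the problem drops to the first level. The consequences for verifiable criteria assume that the hierarchies do not collapse, but they do not depend on the exact form of the criterion.

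The main difficulty is to make two real parameters control arbitrarily many universally quantified real variables. Boolean variables can be packed into one scalar by their digits, a device also used for bilevel programs in [20]. For real variables we use an envelope identity instead: after an explicit generic perturbation, the critical value of a max–min problem determines the critical point.

Section 2 contains the definitions and the facts that we use from complexity theory. Section 3 gives the upper bounds, the two reductions and their consequences.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d(x,S)$ for the distance to $S$, and $\alpha_+=\max\{\alpha,0\}$. The normal cone to a convex set $S$ at $x$ is $N(x;S)$. The limiting and singular subdifferentials are $\partial_L$ and $\partial^\infty$.

The function $V$ is lower semicontinuous. If $V(0)$ is finite, then $V$ is Lipschitz near $0$ if and only if $\partial^\infty V(0)=\{0\}$. In that case, by [15, Theorem 9.13],

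$$\operatorname{lip}V(0):=\limsup_{y,y'\to0,\ y\ne y'}\frac{|V(y)-V(y')|}{\|y-y'\|}=\max\{\|\eta\|:\eta\in\partial_LV(0)\}.$$

All input numbers are rational. *Piecewise affine data* are given by straight-line programs whose steps are affine combinations and absolute values. *Polynomial data* are given by lists of monomials, with exponents in unary. The problem **LIP** asks whether $V$ is finite and Lipschitz on some neighbourhood of $0$.

Suppose that $0\in F(0)$, and put $r(x,y)=\max_{i,j}\{0,g_j(x,y),|h_i(x,y)|\}$. The *local error bound* holds if, for some $\kappa$,

$$d((x,y),\operatorname{gph}F)\le\kappa\, r(x,y)\tag{2}$$

for all $(x,y)\in X\times\mathbb R^m$ near the origin. The stronger *uniform error bound* requires

$$d(x,F(y))\le\kappa\, r(x,y)\tag{3}$$

for all such points.

**Definition 1.** An instance of (1) is *regular* if:

- $x=0$ is its only solution at $y=0$, and $V(0)=0$;
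- the error bound (2) holds, and (3) holds for the fixed parameter $y=0$;
- $V$ is calm at $0$, that is, $|V(y)|=O(\|y\|)$ as $y\to0$.

**Remark 1.** The bound (3) implies the Aubin property: $d(x,F(y'))\le L\|y-y'\|$ for some $L$ and all $x\in F(y)$ with $x,y,y'$ near $0$. For a regular instance, compactness shows that the solutions tend to $0$ as $y\to0$. Applying the Aubin property to them shows that $V$ is Lipschitz near $0$.

A typical multiplier test with convexificators $\partial g_j,\partial h_i$ at the origin reads

$$(0,\eta)\in\sum_{j:\,g_j(0,0)=0}\lambda_j\operatorname{co}\partial g_j+\sum_{i\in I}\mu_i\operatorname{co}\partial h_i+N(0;X)\times\{0\},\quad\lambda\ge0\quad\Longrightarrow\quad\eta=0.\tag{C}$$

For definiteness we take Clarke subdifferentials in (C). For polynomial data these are the gradients.

The classes $\exists\mathbb R$, $\forall\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to the truth of sentences over the real field with the indicated quantifier blocks. They are the counterparts of NP, coNP, $\Pi_2^p$ and $\Sigma_2^p$. We use the following results.

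- **(F1)** Deciding $\forall a\in\{0,1\}^k\ \exists b\in\{0,1\}^l:\Phi(a,b)$, for a 3-CNF formula $\Phi$, is $\Pi_2^p$-complete [19,22].
- **(F2)** The truth of $\forall\exists$ sentences over $\mathbb R$ whose atoms are rational linear inequalities can be decided in $\Pi_2^p$ [18].
- **(F3)** Deciding $\forall u\in[0,1]^k\ \exists v\in[0,1]^l:p(u,v)=0$, for an integer polynomial $p$, is $\forall\exists\mathbb R$-complete, even with the degree bounded by an absolute constant [16].
- **(F4)** A prenex formula of length $S$ with at most two quantifier blocks is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and coefficient bit sizes at most $D=2^{\pi(S)}$. Here $\pi$ is a fixed polynomial [2, Theorem 14.16].
- **(F5)** A semialgebraic set-valued map with nonempty values on a nonempty open set has a $C^1$ selection on some open ball [6, Chapters 6 and 7].

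The next lemma is the standard way to name small and generic numbers; see [10,16].

**Lemma 1.** *Let $\Psi$ and $D$ be as in (F4), and let $E\ge4D$ be a power of two.*

(i) *If $\Psi$ has one free variable, its truth value is constant on $(0,2^{-E}]$.*

(ii) *If $\Psi$ defines a subset of $\mathbb R^k$ with empty interior, it is false at $(2^{-E},2^{-E^2},\dots,2^{-E^k})$.*

**Proof.** By Cauchy's bound, a nonzero univariate integer polynomial with coefficients of modulus at most $2^D$ has no root in $(0,2^{-E}]$. This gives (i).

The substitution $c_i=\varepsilon^{E^{i-1}}$ sends distinct monomials of degree at most $D$ to distinct powers of $\varepsilon$. Hence no nonzero polynomial of the quantifier-free formula vanishes at the point in (ii). The truth value is therefore constant near that point, and must be false. □

The number $2^{-E^i}$ is obtained from $1/2$ by $i\log_2E$ squarings. It can thus be specified by a short system $2z_0=1$, $z_{j+1}=z_j^2$, whose variables may join either kind of quantifier block.

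**Proposition 1.** *For instances with $0\in F(0)$, the conjunction of (2) and (C) can be decided in coNP for piecewise affine data, and in $\forall\mathbb R$ for polynomial data.*

**Proof.** For piecewise affine data, (2) always holds [14]. Fixing the signs of the arguments of all absolute values gives a polyhedron on which the data are affine. The Clarke subdifferentials are generated by the gradients on those polyhedra that contain the origin and have interior points. Both properties can be checked by linear programming. To certify failure of (C), guess at most $n+m$ such gradients per constraint, the signs of the $\mu_i$, and a nonzero coordinate of $\eta$ with its sign. What remains is a linear feasibility problem.

For polynomial data, (C) is checked by linear programming. Let the functions $\psi_j$ run through the $g_j$, the $\pm h_i$ and the affine functions defining $X$. Put $\tilde r=\max_j(\psi_j)_+$. Then (2) is equivalent to $d(z,\operatorname{gph}F)\le\kappa'\tilde r(z)$ near $0$. This holds if and only if the following statement is true for all small $\varepsilon>0$ (compare [11]):

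> If $\|z\|\le\varepsilon$ and $\tilde r(z)>0$, then every convex combination $\zeta$ of the gradients $\nabla\psi_j(z)$ with $\psi_j(z)=\tilde r(z)$ satisfies $\|\zeta\|\ge\varepsilon$.

Sufficiency is Ioffe's criterion [8]. For necessity, let $z'$ be a nearest point to $z$ in $\operatorname{gph}F$, and put $\delta=\|z-z'\|\le\|z\|$. Taylor's formula and $\psi_j(z')\le0$ give
$$\|\zeta\|\delta\ge\tilde r(z)-O(\delta^2)\ge\delta/\kappa'-O(\delta^2).$$
The displayed statement is universal, and Lemma 1(i) allows us to fix $\varepsilon$. □

## 3. Main results

### 3.1. Upper bounds

**Theorem 1.** *LIP belongs to $\Pi_2^p$ for piecewise affine data, and to $\forall\exists\mathbb R$ for polynomial data.*

**Proof.** Let $\Psi(\varepsilon)$ say that for all $x,y,y'$ with $\|y\|_\infty,\|y'\|_\infty\le\varepsilon$ there is $x'\in F(y')$ such that
$$x\in F(y)\ \Longrightarrow\ \varepsilon\,(f(x',y')-f(x,y))\le\|y-y'\|_\infty .$$
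It expresses that $V$ is finite and $1/\varepsilon$-Lipschitz on $[-\varepsilon,\varepsilon]^m$ for the maximum norm. Thus LIP asks whether $\Psi(\varepsilon)$ holds for all small $\varepsilon>0$. For polynomial data, apply Lemma 1(i).

For piecewise affine data, $\operatorname{epi}V$ is a finite union of projections of polyhedra, each with a description of polynomial size. Facet and vertex complexity are polynomially related [17, Theorem 10.2]. Hence each projection is defined by inequalities with integer coefficients of modulus at most $H$, where $H$ is computable in polynomial time. Each inequality either restricts $y$ or bounds the last coordinate below by an affine function of $y$.

Consider the hyperplanes given by the first kind of inequality, together with those on which two of the affine functions agree. They have integer coefficients of modulus at most $2H^2$. On each face of their arrangement, $V$ is identically $+\infty$ or equals one of the affine functions.

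Put $\varepsilon_0=1/(3mH^2)$. Every hyperplane of the arrangement that meets $[-\varepsilon_0,\varepsilon_0]^m$ passes through $0$. If $V$ is Lipschitz near $0$, then $V-V(0)$ is therefore positively homogeneous on this cube, and so continuous on it. Its affine pieces are $mH$-Lipschitz for the maximum norm, and $mH\le1/\varepsilon_0$. Thus LIP is equivalent to $\Psi(\varepsilon_0)$. After introducing variables for the steps of the straight-line programs, (F2) applies. □

**Proposition 2.** *Suppose that $m=1$ and that $V(0)=0$ is known. Then $V$ is Lipschitz near $0$ if and only if it is calm at $0$. This is the conjunction of an NP and a coNP condition for piecewise affine data, and of an $\exists\mathbb R$ and a $\forall\mathbb R$ condition for polynomial data.*

**Proof.** Suppose that $V$ is calm. Being semialgebraic, it is $C^1$ with monotone derivative on a small interval on each side of $0$. The one-sided limits of $V'$ equal those of $V(y)/y$ and are finite. This proves the first assertion.

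For piecewise affine data, $V$ is identically $+\infty$ or affine on each of $[-\varepsilon_0,0)$ and $(0,\varepsilon_0]$. The slope has modulus at most $H$, and the constant term is zero or has modulus at least $1/H$. So calmness means $-H\varepsilon_0\le V(\pm\varepsilon_0)\le H\varepsilon_0$, which has the required form.

For polynomial data, Lemma 1(i) gives $\varepsilon$ such that calmness is equivalent to $\varepsilon|V(y)|\le|y|$ for $|y|\le\varepsilon$. The lower bound on $V$ is a universal statement. The upper bound may be replaced by the requirement that $\varepsilon V(\pm\delta)\le\delta$ for all small $\delta>0$. A second application of Lemma 1(i) fixes $\delta$ and leaves an existential statement. □

### 3.2. Piecewise affine data

From now on $m=2$ and $y=(t,\sigma)$.

**Theorem 2.** *From a sentence as in (F1) one can construct, in polynomial time, a regular instance with $m=2$, a linear objective, $X=[0,1]^n$ and a single constraint $g\le0$. The function $g$ is a linear combination of linear forms and their absolute values. Moreover:*

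(i) *if the sentence is true, then (3) holds, so $V$ is Lipschitz near $0$;*

(ii) *if it is false, then $V$ has points of discontinuity arbitrarily close to $0$.*

*In particular, LIP is $\Pi_2^p$-complete for piecewise affine data.*

**Proof.** Let $\mathcal C$ be the set of clauses, and assume $k\ge1$. The variables are $x=(u,v,s)\in[0,1]^{k+l+1}$. For $C\in\mathcal C$, let $\ell_C$ be the sum of its literals after the substitution
$$a_i\mapsto u_i,\qquad\neg a_i\mapsto t-u_i,\qquad b_j\mapsto v_j,\qquad\neg b_j\mapsto s-v_j .$$
Put
$$\rho(\alpha,\beta)=d(\alpha,\{0,\beta\})=|\alpha|+|\alpha-\beta|-|\alpha-\beta/2|-|\beta/2|,$$
$$\nu(u)=\sum_i2^{i-1}u_i,\qquad T=2\sum_{C\in\mathcal C}(s-\ell_C)_+,\qquad\Delta=\sum_i\rho(u_i,t)+\sum_j\rho(v_j,s).$$
With $M=2^k+6|\mathcal C|+1$, define
$$G(x,t)=-\nu(u)-s+T+M\Delta-(l+1)M(s-t)_+ .$$
The program is
$$\min\ f(x)=\nu(u)+2^ks\quad\text{s.t.}\quad g(x,y)=G(x,t)+\sigma\le0,\quad x\in X.\tag{4}$$

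The function $T$ is $6|\mathcal C|$-Lipschitz in each scalar variable. Hence $-\nu(u)-s+T$ is $(M-1)$-Lipschitz in each of them. It follows that
$$G(u,v,s+\delta,t)\le G(u,v,s,t)-\delta\qquad(s\ge t,\ \delta\ge0).\tag{5}$$
If $\omega(a,b)$ denotes the number of clauses violated by $(a,b)$, then
$$G(ta,sb,s,t)=-t\nu(a)+s\,(2\omega(a,b)-1)\qquad(0\le s\le t).\tag{6}$$

*Regularity.* We have $f\ge0$. At $y=0$, the equation $f=0$ forces $u=0$ and $s=0$, and feasibility then forces $v=0$. Lowering $\sigma$ by $g_+$ proves (2). By (5), raising $s$ by $g_+$ proves (3) at $y=0$. Applying the latter repair to the point $(0,0,|t|)$ gives $0\le V(y)=O(\|y\|)$.

*The sentence is true.* We claim that at every $x\ge0$, and for every $t$, there is a direction $e$ with $\|e\|_\infty=1$ such that $x+\delta e\ge0$ and $G(x+\delta e,t)\le G(x,t)-\delta$ for small $\delta>0$. If $s\ge t$, use (5). If $s<t$, there are three cases.

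- Suppose $\Delta>0$. Choose a coordinate $u_i$ or $v_j$ that contributes to $\Delta$, and move it towards a nearest point of $\{0,t\}$ or $\{0,s\}$, respectively. Then $M\Delta$ decreases at rate $M$, and the other terms increase at rate at most $M-1$.
- Suppose $\Delta=0$ and $s>0$. Then $x=(ta,sb,s)$ for some $a,b$. The slope in (6) is an odd integer, so one of the directions $\pm(0,b,1)$ works.
- Suppose $\Delta=0$ and $s=0$. Then $x=(ta,0,0)$. Choose $b$ with $\omega(a,b)=0$ and take the direction $(0,b,1)$.

Now fix $x\ge0$ and $\delta>0$, and minimize $G(\cdot,t)$ over the compact set
$$\{x'\ge0:\ \|x'-x\|_\infty\le\delta,\ \ G(x',t)\le G(x,t)-\|x'-x\|_\infty\}.$$
By the claim, a minimizer satisfies $\|x'-x\|_\infty=\delta$. Therefore, for $(x,y)\in X\times\mathbb R^2$ near the origin,
$$\text{there is }x'\in F(y)\text{ with }\|x'-x\|_\infty\le g(x,y)_+ .\tag{7}$$
This proves (3), and Remark 1 gives (i).

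*The sentence is false.* Choose $a$ such that $\omega(a,b)\ge1$ for all $b$. Fix a small $t>0$ and put $\sigma^*=t\nu(a)$. The point $(ta,0,0)$ shows that $V(t,\sigma^*)\le\sigma^*$. We claim that every $x\in X$, with $\sigma':=-G(x,t)$, satisfies
$$f(x)\ge\sigma^*+t/2\qquad\text{or}\qquad\sigma'\le\min\{\sigma^*,f(x)\}.\tag{8}$$

If $s\ge t$, then $f(x)\ge2^kt\ge\sigma^*+t$. If $s<t$, round $u$ and $v$ coordinatewise to $ta'$ and $sb'$, where $a',b'$ are Boolean vectors. The coordinates move by $\Delta$ in total. The Lipschitz bound on $T$ gives
$$\nu(u)\ge\sigma'+s\,(2\omega(a',b')-1)+2^k\Delta,\qquad|\nu(u)-t\nu(a')|\le2^k\Delta.\tag{9}$$
In particular, $f(x)\ge\sigma'+s+2^k\Delta$. This proves (8) when $\sigma'\le\sigma^*$.

Suppose that $\sigma'>\sigma^*$. If $a'=a$, the two inequalities in (9) contradict each other. Hence $a'\ne a$ and $|t\nu(a')-\sigma^*|\ge t$. Put $\beta=f(x)-\sigma^*$. Then $s+2^k\Delta\le\beta$ and $-s\le\nu(u)-\sigma^*\le\beta$, so
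$$t\le|\nu(u)-\sigma^*|+2^k\Delta\le2\beta .$$
This proves (8).

A feasible point at $(t,\sigma)$ has $\sigma'\ge\sigma$. Thus $V(t,\sigma)\ge\sigma^*+t/2$ for all $\sigma>\sigma^*$, and $V$ is discontinuous at $(t,\sigma^*)$. Completeness follows from (F1) and Theorem 1. □

### 3.3. Polynomial data

The following example shows the mechanism of the second reduction.

**Example 1.** Let $\alpha\ge0$, and minimize $2s^2$ subject to $\sigma\le s^2-\alpha t^2s$ and $s\in[0,1]$. The instance is regular, and its gradients at the origin do not depend on $\alpha$. If $\alpha=0$, then $V=2\sigma_+$ near $0$. If $\alpha>0$ and $t\ne0$, then $V(t,0)=0$, whereas $V(t,\sigma)>2\alpha^2t^4$ for every $\sigma>0$.

We shall attach a copy of this example to each candidate counterexample $u$ of a sentence in (F3). A jump is visible in $V$ only if it is not hidden by another copy. We therefore need a scalar label that separates the candidates.

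Fix such a sentence, and put
$$R=p^2,\qquad\varphi(u)=\min_{v\in[0,1]^l}R(u,v).$$
The sentence is true exactly when $\varphi$ vanishes on $[0,1]^k$.

**Definition 2.** A *critical configuration* for $c\in\mathbb R^k$ consists of $u\in[0,1]^k$, points $v^0,\dots,v^k\in[0,1]^l$, and weights $\lambda_0,\dots,\lambda_k\ge0$ of sum one, such that
$$R(u,v^0)=\dots=R(u,v^k),\qquad-\nabla_vR(u,v^i)\in N(v^i;[0,1]^l)\quad(0\le i\le k),$$
$$c+\sum_i\lambda_i\nabla_uR(u,v^i)\in N(u;[0,1]^k).$$
Its *value* is $w=R(u,v^0)+\langle c,u\rangle$.

Arguments of the kind used in the next proof are familiar in semialgebraic optimization; see [3,7].

**Lemma 2.**

(i) *Every maximizer of $\varphi(u)+\langle c,u\rangle$ over $[0,1]^k$ is part of a critical configuration for $c$.*

(ii) *For each $c$, the critical configurations have finitely many values.*

(iii) *Let $B$ be the set of $c$ admitting two critical configurations with the same value and different $u$. Then $B$ has empty interior.*

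**Proof.** The Clarke subdifferential of $\varphi$ at $u$ is the convex hull of the vectors $\nabla_uR(u,v)$, where $v$ runs through the minimizers [5, Section 2.8]. Part (i) follows from the necessary optimality condition and Carathéodory's theorem.

Let $c$ and a critical configuration depend in a $C^1$ way on a variable in an open interval. The velocity of such a curve in a convex set is orthogonal to every normal at the current point. Hence the common value of the $R(u,v^i)$ has derivative $\langle\nabla_uR(u,v^i),\dot u\rangle$ for each $i$. Averaging with the weights $\lambda_i$ shows that this derivative is $-\langle c,\dot u\rangle$. Thus
$$\dot w=\langle u,\dot c\rangle.\tag{10}$$

The set of values for a fixed $c$ is semialgebraic. If it were infinite, it would contain an interval. By (F5), there would be a $C^1$ curve of configurations with $\dot c=0$ and $\dot w=1$, contrary to (10). This proves (ii).

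If $B$ had interior points, (F5) would give two $C^1$ families of configurations on a ball, with a common value $w(c)$ and with $u(c)\ne\tilde u(c)$. But (10) gives $u(c)=\nabla w(c)=\tilde u(c)$. This proves (iii). □

**Lemma 3.** *One can compute, in polynomial time, integer polynomials $P$ and $w$ that are nonnegative on a cube $Q=[0,1]^{n_1}$ and have the following properties. Write $u(\xi)$ for the first $k$ coordinates of $\xi$, and $Z=\{\xi\in Q:P(\xi)=0\}$.*

(i) *The set $w(Z)$ is finite.*

(ii) *If the sentence is false, there is $w^*\in w(Z)$ such that $\varphi(u(\xi))>0$ for every $\xi\in Z$ with $w(\xi)=w^*$.*

**Proof.** For $\alpha\in[0,1]$, the inclusion $\zeta\in N(\alpha;[0,1])$ means $\zeta\alpha\ge0$ and $\zeta(1-\alpha)\le0$. So critical configurations are described by a polynomial system of polynomial size, and $B$ is described by an existential formula of polynomial size.

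Choose a power of two $E$, with $\log_2E$ polynomially bounded, for which Lemma 1 applies to this formula and to
$$\exists u\in[0,1]^k\ \forall v\in[0,1]^l:\ R(u,v)>k\varepsilon .$$
Put $c_i=2^{-E^i}$. Then $c\notin B$, by Lemmas 1(ii) and 2(iii). If the sentence is false, Lemma 1(i) gives $\max\varphi>k2^{-E}\ge\sum_ic_i$. In that case every maximizer $u^*$ of $\varphi+\langle c,\cdot\rangle$ has $\varphi(u^*)>0$.

Let $\xi$ consist of the configuration, the squaring variables that specify $c$, and one slack variable for each inequality of the system. An inequality $\psi\ge0$ is replaced by $\psi=Az$ with $z\in[0,1]$, where $A$ is the sum of the moduli of the coefficients of $\psi$. Let $P$ be the sum of the squares of all the equations, and let $w=R(u,v^0)+\langle c,u\rangle$, regarded as a polynomial in $\xi$.

Then $Z$ projects onto the critical configurations for $c$, and (i) follows from Lemma 2(ii). For (ii), let $w^*$ be the value of a configuration containing $u^*$. Since $c\notin B$, every configuration with this value has $u=u^*$. □

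Both reductions have a distinguished constraint $g\le0$, the one containing $\sigma$. For $\Lambda>0$, let $V_\Lambda$ be the value function of the *relaxed program*. It has one more variable $e\in[0,1]$, the constraint $g\le e$ in place of $g\le0$, and the objective $f+\Lambda e$. Clearly $V_\Lambda\le V$.

**Theorem 3.** *LIP is $\forall\exists\mathbb R$-complete for polynomial data. It remains hard for regular instances with $m=2$, $X=[0,1]^n$, a linear objective, linear inequalities and quadratic equalities.*

**Proof.** Membership is part of Theorem 1. For hardness, take $P$ and $w$ from Lemma 3, and let $d\ge1$ bound the degrees of $P$, $w$ and $R$. Put $\tau=t^2$ and define
$$\hat P=\tau^{2d}P(\hat\xi/\tau),\qquad\hat w=\tau^{2d+1}w(\hat\xi/\tau),\qquad\hat R=\tau^dR(u(\hat\xi)/\tau,\hat v/\tau).$$
These are homogeneous polynomials in $(\tau,\hat\xi,\hat v)$ that vanish at the origin. Consider
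$$\begin{array}{ll}\min&\hat P+\hat w+2s^2\\ \text{s.t.}&\sigma-\hat w-s^2+s\hat R\le0,\\ &\hat\xi_i\le\tau,\quad\hat v_j\le\tau\quad\text{for all }i,j,\\ &(\hat\xi,\hat v,s)\in[0,1]^{n_1+l+1}.\end{array}\tag{11}$$

To obtain the stated form, make $\tau$ a variable subject to $\tau=t^2$. Then compute each monomial by a chain of equalities $z=z'z''$, with new variables in $[0,1]$. This does not change $V$ for $|t|\le1$. For such $t$, including $t=0$, we may write $\hat\xi=\tau\xi$ and $\hat v=\tau v$ with $\xi\in Q$ and $v\in[0,1]^l$.

*Regularity.* At $y=0$ we must have $\hat\xi=0$ and $\hat v=0$, and the objective is $2s^2$. So the origin is the only solution. For small $y$, any $\xi,v$ together with $s=\hat R+\sqrt{\sigma_+}$ give a feasible point. Hence $0\le V(y)=O(\|y\|)$.

Given a point near the origin with residual $r$, reset $\tau$ to $t^2$, truncate $\hat\xi_i$ and $\hat v_j$ at $t^2$, and recompute the products in order. Every variable changes by $O(r)$. Lowering $\sigma$ by $O(r)$ then restores the first constraint, which proves (2). If $y=0$, the last step is unnecessary, because that constraint has become $-s^2\le0$. This proves (3) at $y=0$.

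*The sentence is true.* Let $\Lambda\ge2$. In the relaxed program, feasibility implies $s^2+e\ge(\sigma-\hat w)_+$. For each $\xi$, equality is attained with $e=0$ by choosing $v$ such that $R(u(\xi),v)=0$. Thus, near $0$,
$$V(y)=V_\Lambda(y)=\min_{\xi\in Q}\Big\{\tau^{2d}P(\xi)+\tau^{2d+1}w(\xi)+2\big(\sigma-\tau^{2d+1}w(\xi)\big)_+\Big\}.$$
The expressions in braces are $2$-Lipschitz in $\sigma$. Their local Lipschitz constants in $t$ tend to zero with $t$, uniformly in $\xi$. Therefore
$$\operatorname{lip}V(0)=\operatorname{lip}V_\Lambda(0)\le2.\tag{12}$$

*The sentence is false.* Take $w^*$ from Lemma 3 and write $\theta=\tau^{2d+1}$. A point of $Z$ with value $w^*$, together with $s=0$, gives
$$V_\Lambda(t,\theta w^*)\le V(t,\theta w^*)\le\theta w^*.\tag{13}$$
Fix $\Lambda\ge2$ and $1\le L<\Lambda$. Choose $\delta>0$ such that $w^*$ is the only element of $w(Z)$ within distance $L\delta$ of $w^*$. We claim that, for all small $t>0$,
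$$V_\Lambda(t,\theta(w^*+\delta))>\theta(w^*+L\delta).\tag{14}$$

Suppose that (14) fails along a sequence $t\downarrow0$. Take solutions $(\tau\xi_t,\tau v_t,s_t,e_t)$ of the relaxed programs, and put $a_t=s_t^2/\theta$ and $b_t=e_t/\theta$. Then
$$P(\xi_t)/\tau+w(\xi_t)+2a_t+\Lambda b_t\le w^*+L\delta,\tag{15}$$
$$w^*+\delta\le w(\xi_t)+b_t+\frac{s_t}{\theta}\big(s_t-\tau^dR(u(\xi_t),v_t)\big)\le w(\xi_t)+b_t+a_t.\tag{16}$$
These inequalities give
$$a_t+b_t\le L\delta,\qquad|w(\xi_t)-w^*|\le L\delta,\qquad P(\xi_t)\to0 .$$
Pass to a subsequence with $\xi_t\to\bar\xi\in Z$. The choice of $\delta$ gives $w(\bar\xi)=w^*$, so $\varphi(u(\bar\xi))>0$. Thus $R(u(\xi_t),v_t)$ is eventually bounded away from zero.

On the other hand, $s_t=O(\tau^{d+1/2})$. Hence $s_t-\tau^dR(u(\xi_t),v_t)$ is eventually negative, and (16) gives $\liminf b_t\ge\delta$. Passing to the limit in (15), we obtain $\Lambda\delta\le L\delta$. This contradiction proves (14).

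By (13) and (14),
$$\operatorname{lip}V_\Lambda(0)\ge\Lambda.\tag{17}$$
Since $V\ge V_\Lambda$, the same two inequalities give $\operatorname{lip}V(0)\ge\Lambda$ for every $\Lambda\ge2$. So $V$ is not Lipschitz near $0$, and (F3) completes the proof. □

### 3.4. Consequences for criteria and subdifferential estimates

**Corollary 1.**

(i) *Consider a property of piecewise affine instances which, on regular instances, follows from (3) and implies continuity of $V$ on a neighbourhood of $0$. Deciding it is $\Pi_2^p$-hard. Hence it is not in $\Sigma_2^p$ unless $\Sigma_2^p=\Pi_2^p$.*

(ii) *No property in $\exists\forall\mathbb R$ is equivalent to LIP on regular quadratic instances with two parameters, unless $\exists\forall\mathbb R=\forall\exists\mathbb R$.*

**Proof.** Such a property decides the sentence from which the instance in Theorem 2 or Theorem 3, respectively, was constructed. □

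**Remark 2.** Part (i) applies to the uniform error bound, to the Aubin property, and to the condition $\partial^\infty V(0)=\{0\}$. It also applies to Mordukhovich's coderivative criterion for $F$, which is equivalent to the Aubin property [15, Theorem 9.40]. Suppose that the polynomial hierarchy does not collapse. Then every sufficient condition for LIP that can be checked in polynomial time with an NP oracle misses some instances satisfying (3). This is so whichever convexificators the condition uses.

Finally, we consider programs that pass the multiplier test.

**Theorem 4.** *Let an integer $\gamma\ge1$ be given in binary. For regular instances with $m=2$ that satisfy (C) and whose value function is Lipschitz near $0$, distinguishing*
$$\partial_LV(0)\subset\mathbb B\qquad\text{from}\qquad\partial_LV(0)\not\subset\gamma\mathbb B$$
*is $\Pi_2^p$-hard for piecewise affine data and $\forall\exists\mathbb R$-hard for quadratic data.*

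**Proof.** We use the relaxed versions of (4) and of the quadratic form of (11). They are regular by the same arguments as before. Raising $e$ instead of lowering $\sigma$ shows that they satisfy (3), so $V_\Lambda$ is Lipschitz near $0$.

They also satisfy (C). Indeed, $N(0;X)$ is the nonpositive orthant, so the $e$-component of the inclusion forces the multiplier of $g-e\le0$ to vanish. All other constraints have zero $y$-gradient at the origin.

For (4), put $L_0=2^{k+1}(k+l+2)M$ and let $\Lambda\ge L_0$. The objective $f$ is $2^{k+1}$-Lipschitz for the maximum norm, and $g$ is $(k+l+2)M$-Lipschitz in $y$. If the sentence is true, (7) replaces any feasible $(x,e)$ near the origin by a feasible $(x',0)$ of no greater cost. Hence $V_\Lambda=V$ near $0$, and (7) also gives $\operatorname{lip}V_\Lambda(0)\le L_0$.

If the sentence is false, then $V_\Lambda(t,\sigma^*)\le\sigma^*$. A feasible point at $(t,\sigma^*+\delta)$ has $e\ge\sigma^*+\delta-\sigma'$. So (8) gives
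$$V_\Lambda(t,\sigma^*+\delta)\ge\sigma^*+\min\{t/2,\Lambda\delta\}\qquad(\delta>0),$$
and therefore $\operatorname{lip}V_\Lambda(0)\ge\Lambda$.

For (11), the same alternative holds with $L_0=2$, by (12) and (17). In both cases, take $\Lambda=(\gamma+1)L_0$ and divide the objective by $L_0$. The Lipschitz modulus is the largest norm of a limiting subgradient, so the result follows. □
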